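# Lowering and Removing the Error Floor of Gradient-type Methods for Composite Optimization Problems with Gradient Dominance Condition and Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f+g$ on $\mathbb R^d$, $d\ge2$, where $g$ is convex, the proximal Polyak–Łojasiewicz condition holds with constant $\mu$, and $f$ satisfies the descent inequality with constant $L$ up to an additive error $\delta$. The known estimate for the proximal gradient method stops at the level $\kappa\delta$, where $\kappa=L/\mu$. We give a method that uses exact values and gradients and reaches any accuracy $\varepsilon$ in $O(\varepsilon^{-(d-1)/2}\log^d(1/\varepsilon))$ oracle calls, with a problem-dependent constant. If the descent inequality is two-sided or $g=0$, the cost for small $\varepsilon$ is $(\kappa\delta/\varepsilon)^{(d-1)/2}$, up to logarithms and a factor depending only on $d$. For $\kappa\ge4$ this order is optimal, even among randomized methods. We also find the exact limit of accuracy for methods whose number of calls does not depend on $d$. It equals $\frac{\kappa(\kappa-1)}{2\kappa-1}\delta$ for $g=0$, and $\kappa\delta$ over the class of all convex $g$.

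## 1. Introduction

Gradient dominance [1, 2] gives gradient-type methods a linear rate of convergence without convexity. Following the inexact oracle approach [3], one can also relax smoothness by allowing an additive error in the descent inequality. The estimates then contain a term that does not vanish as the number of iterations grows. We call this term the error floor and ask how small it can be made.

Consider the composite problem
$$F(x)=f(x)+g(x)\to\min_{x\in\mathbb R^d},\tag{1}$$
where $f$ is differentiable, $g$ is proper, closed and convex, and the minimum $F^*$ is attained. Put $V=F-F^*$. The norm is Euclidean, and $B(x,r)$ is a closed ball. Fix $0<\mu<L$ and $\delta>0$, and let $\kappa=L/\mu$, $q=1-1/\kappa$. We assume the proximal Polyak–Łojasiewicz condition [2]
$$\tfrac12\mathcal D_g(x,L)\ge\mu V(x)\qquad\forall x\in\operatorname{dom}g,\tag{2}$$
where
$$\mathcal D_g(x,L)=-2L\min_y\Big[\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+g(y)-g(x)\Big].\tag{3}$$
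We also assume generalized smoothness:
$$E_f(x,y):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2+\delta\qquad\forall x,y\in\mathbb R^d.\tag{4}$$
We call (4) *two-sided* if it holds for $|E_f|$. This is the case in the standard examples: functions with Hölder-continuous gradient, and sums of a smooth function and a differentiable Lipschitz function.

Stonyakin, Kuznetsova, Artamonov, Baran and Fitaev [4, Theorem 1] proved that under (2) and (4) the proximal gradient method
$$x_{k+1}=\arg\min_y\Big[\langle\nabla f(x_k),y-x_k\rangle+\tfrac L2\|y-x_k\|^2+g(y)\Big]\tag{5}$$
satisfies
$$V(x_k)\le q^kV(x_0)+(1-q^k)\,\kappa\delta.\tag{6}$$
The estimate for their adaptive method contains a similar accumulated error. Inexact oracles in nonconvex composite problems were studied further in [5].

More is known when $\nabla f$ is Lipschitz. For $g=0$, Yue, Fang and Lin [6] showed that the complexity $\kappa\log(1/\varepsilon)$ is optimal, and Cortild and Ketels [7] found the exact contraction factor $q^2$ of (5). These results concern $\delta=0$. To our knowledge, it has not been determined whether the floor in (6) is necessary.

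Below, an oracle call returns the exact $f(x)$ and $\nabla f(x)$. The function $g$ and the constants $L,\mu,\delta$ are known, and auxiliary convex problems that do not involve $f$ are solved exactly. We prove the following.

- Under (2) and (4) alone, the floor can be removed in every dimension $d\ge2$, at a cost of order $\varepsilon^{-(d-1)/2}$ up to logarithms (Theorem 2 and Corollary 1). The constant is uniform over the class if (4) is two-sided or $g=0$. For $\kappa\ge4$ the exponent is optimal (Theorem 3).
- For $g=0$, method (5) itself has a floor of at most
$$\varepsilon_*=\frac{\kappa(\kappa-1)}{2\kappa-1}\,\delta<\frac{\kappa\delta}{2}$$
(Theorem 1). No method with a dimension-free number of calls does better (Theorem 4(i)).
- Over all convex $g$, the exact dimension-free floor is $\kappa\delta$ (Theorem 4(ii)). Thus any reduction of the floor in (6), in its full generality, must have a cost that depends on $d$.

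Several tools come from earlier work. Theorem 1 adapts the ascent argument of [7, Lemma 2.1]. Algorithm 1 builds on the trapping of gradient flows [8–11], in particular on the unreachable-boundary invariant of [10]. Those works treat functions with Lipschitz or Hölder-continuous derivatives, whereas here $\nabla f$ may be discontinuous and $g$ is arbitrary. The idea of a hidden channel starting at a point that is hard to locate is due to Kornowski and Shamir [12], who used it to show that approaching stationary points of Lipschitz functions takes exponentially many queries. The compression of unbounded queries in Theorem 4 comes from [13].

## 2. Gradient-type Methods for Composite Optimization Problems below the Level $\kappa\delta$

Our first estimate concerns the constant-step method in the case where $g$ also has generalized smoothness.

**Theorem 1.** *Let (2) and (4) hold. Suppose that $g$ is finite and that, for some $L_g,\delta_g\ge0$,*
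$$g(y)\le g(x)+\langle\xi,y-x\rangle+\tfrac{L_g}2\|y-x\|^2+\delta_g\qquad\forall x,y,\ \forall\xi\in\partial g(x).\tag{7}$$
*Put $\bar q=1-\mu/(L+L_g)$. Then method (5) satisfies*
$$V(x_k)\le(q\bar q)^kV(x_0)+\frac{\bar q\,\big(1-(q\bar q)^k\big)}{1-q\bar q}\,(\delta+\delta_g).\tag{8}$$
*In particular, for $g=0$,*
$$V(x_k)\le q^{2k}V(x_0)+(1-q^{2k})\,\varepsilon_*.\tag{9}$$

If $\delta_g=0$, both the rate and the floor are strictly better than in (6). An $M_g$-Lipschitz function, such as the $\ell_1$ penalty, satisfies (7) with any $L_g>0$ and $\delta_g=2M_g^2/L_g$.

**Proof.** Let $Q(y)=f(x_k)+\langle\nabla f(x_k),y-x_k\rangle+\frac L2\|y-x_k\|^2+g(y)$. By (4), $F\le Q+\delta$. By (2),
$$Q(x_{k+1})=F(x_k)-\tfrac1{2L}\mathcal D_g(x_k,L)\le F^*+qV(x_k).$$
These two facts already give (6). Now apply (7) at $x_{k+1}$ with the subgradient $-\nabla f(x_k)-L(x_{k+1}-x_k)$. With $\bar L=L+L_g$ and $m=qV(x_k)+\delta+\delta_g$, we obtain
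$$V(y)\le m+\tfrac{\bar L}2\|y-x_{k+1}\|^2\qquad\forall y.\tag{10}$$
It suffices to show that $V(x_{k+1})\le\bar qm$.

Put $u=\sqrt{2V/\mu}$ and assume $u(x_{k+1})>0$. Fix $r>0$ and $a\in(0,1)$, and let $y$ maximize $u-a\|\cdot-x_{k+1}\|$ on $B(x_{k+1},r)$. Then $u(y)\ge u(x_{k+1})+a\|y-x_{k+1}\|>0$.

Suppose that $y$ is an interior point of the ball. Then $u(y+h)\le u(y)+a\|h\|$ for small $h$, so for $\xi\in\partial g(y)$,
$$\langle\nabla f(y)+\xi,h\rangle+o(\|h\|)\le V(y+h)-V(y)\le a\mu u(y)\|h\|+O(\|h\|^2).$$
Hence $\|\nabla f(y)+\xi\|\le a\mu u(y)$. However, (2), (3) and the subgradient inequality give
$$\mu^2u(y)^2\le\mathcal D_g(y,L)\le\|\nabla f(y)+\xi\|^2,$$
a contradiction.

Therefore $\|y-x_{k+1}\|=r$. Using (10) and letting $a\to1$, we get
$$\tfrac\mu2\big(u(x_{k+1})+r\big)^2-\tfrac{\bar L}2r^2\le m.$$
For $r=\mu u(x_{k+1})/(\bar L-\mu)$, the left side equals $V(x_{k+1})/\bar q$. ∎

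We now drop assumption (7) and remove the floor. Let $V(\bar x)\le\Delta$ with $\Delta>0$, and put $\bar r=35\sqrt{\Delta/\mu}$. Call a number $M\ge\sqrt{\mu\Delta}$ *admissible* if
$$\|\nabla f(y')-\nabla f(y)\|\le M\quad\text{whenever }y\in B(\bar x,\bar r),\ F(y)\le F(\bar x),\ \|y'-y\|\le\delta/M.\tag{11}$$
Such a number can always be computed, so (11) is not an extra assumption.

**Lemma 1.** *Let (4) hold.*

*(i) An admissible $M$ can be found with $2d+1$ oracle calls.*

*(ii) If (4) is two-sided and $\Delta\le9\kappa\delta$, then $M=3\sqrt{L\delta}$ is admissible.*

*(iii) If $g=0$, then $M=4\sqrt{L(\Delta+\delta)}$ is admissible.*

**Proof.** (i) Put $\varphi(h)=E_f(\bar x,\bar x+h)-\frac L2\|h\|^2$. Then (4) becomes
$$\varphi(h')\le\varphi(h)+\langle\nabla\varphi(h),h'-h\rangle+\delta.$$
Taking $h=0$ gives $\varphi\le\delta$. Let $b$ be the maximum of $|\varphi|$ over the $2d$ points $\pm3\bar r\sqrt d\,e_i$. Each $h\in B(0,3\bar r)$ is a convex combination of these points. Averaging the inequality over them gives $\varphi(h)\ge-b-\delta$.

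For $\|h\|\le2\bar r$, take $h'$ at distance $\bar r$ from $h$ in the direction $-\nabla\varphi(h)$. This yields $\|\nabla\varphi(h)\|\le(b+3\delta)/\bar r$. Since $\nabla f(\bar x+h)-\nabla f(\bar x)=\nabla\varphi(h)+Lh$, the number
$$M=2(b+3\delta)/\bar r+4L\bar r$$
bounds the oscillation of $\nabla f$ on $B(\bar x,2\bar r)$. It also satisfies $\delta/M\le\bar r$ and $M\ge\sqrt{\mu\Delta}$.

(ii) The function $z\mapsto E_f(y,z)-E_f(y',z)$ is affine, with gradient $\nabla f(y')-\nabla f(y)$. On the sphere of radius $\sqrt{2\delta/L}$ about $(y+y')/2$, its absolute value is at most $4\delta+\frac L4\|y-y'\|^2\le(4+\frac1{36})\delta$. So its gradient has norm at most $(4+\frac1{36})\sqrt{L\delta/2}\le M$.

(iii) Taking $y=x-\nabla f(x)/L$ in (4) gives $\|\nabla f\|\le\sqrt{2L(V+\delta)}$. Consequently the function $\sqrt{2L(V+\delta)}$ is $L$-Lipschitz. For $y,y'$ as in (11),
$$\|\nabla f(y)\|+\|\nabla f(y')\|\le2\sqrt{2L(\Delta+\delta)}+L\delta/M\le M.\qquad∎$$

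The elementary step of our method is a composite gradient step restricted to a small ball. For a compact convex set $\Omega$, define the *probe*
$$z(p,\rho,\Omega)\in\operatorname{Argmin}\{\langle\nabla f(p),y\rangle+g(y):\ y\in\Omega\cap B(p,\rho)\cap\operatorname{dom}g\}.\tag{12}$$
The probe is skipped if the feasible set is empty. A $\rho$-net of a set means a maximal $\rho$-separated subset of it.

---

**Algorithm 1.** Composite gradient method with trapping.

**Input:** $\bar x$, $\Delta\ge V(\bar x)$, an admissible $M$, and $\varepsilon\in(0,\Delta)$.

1. Set $x=\bar x$, $n=M/\sqrt{\mu\varepsilon}$, $J=\lceil d^{-1}\log_2n\rceil$, $I=\lceil\log_2(\Delta/\varepsilon)\rceil$.
2. For $i=I-1,\dots,0$, put $\Delta_i=2^i\varepsilon$, $\gamma_i=\sqrt{\mu\Delta_i}$, $\theta_i=\min\{\delta,\Delta_i/2\}$, and perform $\lceil\Delta_i/\theta_i\rceil$ updates $x\leftarrow\mathrm{Trap}(x,\gamma_i,\theta_i)$.
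3. Output $x$.

**Procedure** $\mathrm{Trap}(x,\gamma,\theta)$.

1. Set $G=\max\{F,F(x)-2\theta\}$, $y_0=x$, $\Omega_0=B(x,r_0)$, where
$$r_j=2^{-j}\,\frac{5\theta}{\gamma},\qquad a_j=\frac\gamma2\Big(1+\frac jJ\Big),\qquad\rho_j=\frac{\gamma r_j}{50JM}.$$
2. For $j=0,\dots,J-1$:
   - Take an $(r_j/4)$-net $\mathcal C$ of $\Omega_j$. For each $c\in\mathcal C$, compute $z(p,\rho_j,\Omega_j)$ for all $p$ in a $\rho_j$-net of the sphere $\partial B(c,r_j/2)$.
   - Among these probes and $y_j$, let $y_{j+1}$ minimize $G+a_j\|\cdot-y_j\|$.
   - Choose $c\in\mathcal C$ with $\|y_{j+1}-c\|\le r_j/4$, and set $\Omega_{j+1}=\Omega_j\cap B(c,r_j/2)$.
3. With $\rho=\theta/(4M)$, compute $z(p,\rho,\Omega_J)$ for all $p$ in a $\rho$-net of $\Omega_J$. Among these probes and $x$, return a point with the least value of $F$.

---

**Theorem 2.** *Let $d\ge2$ and let (2) and (4) hold. Then:*

*(i) The output of Algorithm 1 satisfies $F(x)-F^*\le\varepsilon$.*

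*(ii) For an absolute constant $C$, the number of oracle calls and the number of auxiliary problems (12) are both at most*
$$\Big(1+\frac{\sqrt{\Delta\varepsilon}}{\delta}\Big)(CJ)^d\Big(\frac{M^2}{\mu\varepsilon}\Big)^{(d-1)/2}.\tag{13}$$

**Proof.** (i) Note that $\Delta_{I-1}<\Delta\le2\Delta_{I-1}$. Stage $i$ has at most $2\Delta_i/\theta_i$ calls of Trap, so the radii $r_0$ of all calls sum to at most $\sum_i10\sqrt{\Delta_i/\mu}\le\bar r$. Hence every set $\Omega_j$ lies in $B(\bar x,\bar r)$. Moreover, $F(x)$ never increases, $\gamma\le M$, and every probe radius is at most $\delta/(2M)$.

Consider one call of Trap. Let $z=z(p,\rho,\Omega_j)$ be any of its probes, and let $y\in\Omega_j\cap B(p,\rho)$ satisfy $F(y)\le F(x)$. By (12), the mean value theorem and (11), there is $y'\in[y,z]$ with
$$F(z)-F(y)\le\langle\nabla f(y')-\nabla f(p),z-y\rangle\le2M\cdot2\rho=4M\rho.\tag{14}$$
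It follows that $G(z)-G(y)\le4M\rho$ as well.

Define $S_j=\{y:G(y)+a_j\|y-y_j\|\le G(y_j)\}$. We prove by induction that
$$S_j\cap\partial\Omega_j=\varnothing,\qquad j=0,\dots,J.\tag{15}$$
For $j=0$ this holds because $G\ge G(x)-2\theta$ and $a_0r_0=5\theta/2$.

Since $y_{j+1}\in S_j$ and $a_{j+1}\ge a_j$, the triangle inequality gives $S_{j+1}\subset S_j$. In particular, $F\le F(x)$ on all these sets. Suppose that $y\in S_{j+1}\cap\partial\Omega_{j+1}$. By induction $y\notin\partial\Omega_j$. Thus $y\in\Omega_j\cap\partial B(c,r_j/2)$, and so $\|y-y_{j+1}\|\ge r_j/4$.

Let $z$ be the probe at a net point within $\rho_j$ of $y$. By the choice of $y_{j+1}$, by (14), and since $a_j\le M$,
$$G(y_{j+1})+a_j\|y_{j+1}-y_j\|\le G(z)+a_j\|z-y_j\|\le G(y)+a_j\|y-y_j\|+6M\rho_j.$$
Hence $G(y_{j+1})\le G(y)+a_j\|y-y_{j+1}\|+6M\rho_j$. Combining this with $y\in S_{j+1}$, we get
$$\frac{\gamma r_j}{8J}\le(a_{j+1}-a_j)\|y-y_{j+1}\|\le6M\rho_j=\frac{3\gamma r_j}{25J},$$
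which is false. This proves (15).

Now let $y$ minimize the lower semicontinuous function $G+\gamma\|\cdot-y_J\|$ on $\Omega_J$. Then $y\in S_J$, so $y$ is an interior point of $\Omega_J$ by (15).

Suppose that $F(y)>F(x)-2\theta$. Then $G=F$ near $y$ by lower semicontinuity, and $F(y')\ge F(y)-\gamma\|y'-y\|$ for $y'$ near $y$. Taking directional derivatives and using the convexity of $g$, we obtain
$$\langle\nabla f(y),y'-y\rangle+g(y')-g(y)\ge-\gamma\|y'-y\|\qquad\forall y'.$$
Therefore $\mathcal D_g(y,L)\le\gamma^2$, and $V(y)\le\gamma^2/(2\mu)$ by (2).

In either case, $V(y)\le\max\{V(x)-2\theta,\gamma^2/(2\mu)\}$. By (14), one of the final probes has value at most $F(y)+\theta$. So the returned point $x'$ satisfies
$$V(x')\le\max\Big\{V(x)-\theta,\ \frac{\gamma^2}{2\mu}+\theta\Big\}.$$
At stage $i$ the second entry is at most $\Delta_i$. Thus the stage turns the bound $V(x)\le2\Delta_i$ into $V(x)\le\Delta_i$, and the last stage ends with $V(x)\le\varepsilon$.

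(ii) By comparison of volumes, a $\rho$-net of a subset of a ball of radius $r$ has at most $(1+2r/\rho)^d$ points. A $\rho$-net of a sphere of radius $r\ge\rho/2$ has at most
$$\frac{(r+\rho/2)^d-(r-\rho/2)^d}{(\rho/2)^d}\le2d\,(1+2r/\rho)^{d-1}$$
points. Put $n_i=M/\gamma_i=2^{-i/2}n\ge1$, so that $2^{-J}\le n_i^{-1/d}$. One call of Trap at stage $i$ then makes at most
$$J\,9^d\,2d\,(1+50Jn_i)^{d-1}+(1+40n_i2^{-J})^d\le(C_1J)^dn_i^{d-1}$$
probes, where $C_1$ is absolute. Each probe costs two oracle calls. Stage $i$ has at most $2+\Delta_i/\delta$ calls of Trap. Since $d\ge2$,
$$\sum_{i<I}\Big(2+\frac{\Delta_i}\delta\Big)n_i^{d-1}\le n^{d-1}\sum_{i<I}\Big(2+\frac{2^i\varepsilon}\delta\Big)2^{-i/2}\le7\Big(1+\frac{\sqrt{\Delta\varepsilon}}\delta\Big)n^{d-1}.$$
This gives (13). ∎

Algorithm 1 is meant to be started where (6) stops. Let $V_0\ge\max\{V(x_0),\kappa\delta\}$ be known; by (2), $\mathcal D_g(x_0,L)/(2\mu)$ is a computable bound for $V(x_0)$. After $k_0=\lceil\kappa\ln(V_0/(\kappa\delta))\rceil$ steps of (5), we have $V(x_{k_0})\le2\kappa\delta$.

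**Corollary 1.** *Let $d\ge2$, let (2) and (4) hold, and let $0<\varepsilon\le\kappa\delta$. Put $K=\kappa\delta/\varepsilon$ and $\Lambda=1+d^{-1}\ln K$. Then accuracy $\varepsilon$ is reached deterministically with $N$ oracle calls, where, for an absolute constant $C$:*

*(i) $N=O(\varepsilon^{-(d-1)/2}\log^d(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending on the problem.*

*(ii) If (4) is two-sided, then $N\le k_0+(1+\sqrt{\kappa\varepsilon/\delta})(C\Lambda)^dK^{(d-1)/2}$ for every $g$.*

*(iii) If $g=0$, then $N\le k_0+N_0(\kappa,d)+(C\Lambda)^dK^{(d-1)/2}$, where $N_0$ depends only on $\kappa$ and $d$.*

**Proof.** For (i) and (ii), apply Theorem 2 with $\bar x=x_{k_0}$, $\Delta=2\kappa\delta$ and the corresponding part of Lemma 1. For (iii), use Lemma 1(iii) twice. A first run reaches accuracy $\delta$ at a cost depending only on $\kappa$ and $d$. If $\varepsilon<\delta$, make a second run with $\Delta=\delta$ and $M=4\sqrt{2L\delta}$. ∎

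## 3. Lower Bounds for First-order Methods

An *$N$-point method* generates $N$ points of $\mathbb R^d$, one of which is its output. Each point is a measurable function of a random seed and of the oracle answers at the earlier points. The points need not lie in $\operatorname{dom}g$. We say that the method *fails at level $\varepsilon$* if, with probability at least $0.8$, all its points have $V>\varepsilon$.

Both proofs below use a random function $f$ and a simpler random function $f^0$. We run the method on $f^0$ and show that, with probability at least $0.8$, $f=f^0$ near every generated point. On that event the run on $f$ is identical, by induction over the points. Averaging then gives a fixed realization of $f$ for which the event has probability at least $0.8$.

Fix a $C^1$ function $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $[-\frac12,\frac12]$, $\beta=0$ outside $(-1,1)$, and $|\beta'|\le4$. We need a smooth variant of the one-dimensional hiding argument of [12].

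**Lemma 2.** *Let $N\ge1$ and $0<\eta\le\frac14$. There are $\sigma\in(0,\frac12)$ and a random $C^1$ function $\Phi$ on $[-\frac12,\frac12]$ with*
$$\Phi(\pm\tfrac12)=\pm\tfrac12,\qquad\Phi'(\pm\tfrac12)=1,\qquad|\Phi'-1|\le\eta,$$
*such that any $N$ adaptive, possibly randomized, queries $s_1,\dots,s_N$ to $(\Phi,\Phi')$ satisfy $\min_i|\Phi(s_i)|\ge\sigma$ with probability at least $0.9$.*

**Proof.** Put $m=10N$ and $\ell_j=\frac12(\eta/(16m))^j$. Choose $b_j$ independently and uniformly from $\{k\eta\ell_j/(4m):1\le k\le m\}$. Let $c_j=b_0+\dots+b_{j-1}$ and $I_j=[c_j-\ell_j,c_j+\ell_j]$, and define
$$\Phi(s)=s-\sum_{j=0}^{N-1}b_j\,\beta\big((s-c_j)/\ell_j\big).$$
Given $I_j$, the $m$ possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. So at each point at most one summand has a nonzero derivative, and $|\Phi'-1|\le\eta$. On $I_N$ we have $\Phi(s)=s-c_N$. By monotonicity, $|\Phi|\ge\sigma:=\ell_N$ outside $I_N$.

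Outside $I_i$, the pair $(\Phi,\Phi')$ depends only on $b_0,\dots,b_{i-1}$. Hence the event that $s_l\notin I_l$ for all $l<i$ is determined by the seed and $b_0,\dots,b_{i-2}$, and on this event so is $s_i$. The conditional probability that $s_i\in I_i$ is then at most $1/m$. Thus, with probability at least $1-N/m$, every $s_i$ lies outside $I_i\supset I_N$. ∎

We first show that the power of $K$ in Corollary 1 is optimal.

**Theorem 3.** *Let $d\ge2$, $\kappa\ge4$, $N\ge1$, $g=0$, and*
$$\varepsilon=\frac{\kappa\delta}{2304}\,(10N)^{-2/(d-1)}.$$
*Every $N$-point method fails at level $\varepsilon$ on some $f\in C^1(\mathbb R^d)$ that satisfies (2), two-sided (4), and $V(0)\le3\varepsilon$.*

**Proof.** Put $\nu=2\mu$, $R=\sqrt{\varepsilon/\mu}$ and $A=\sqrt{L\delta}/8$. Then
$$\alpha:=3\nu R/A=(10N)^{-1/(d-1)}<1.$$
Take $\Phi$ and $\sigma$ from Lemma 2 with $\eta=\frac14$, and extend $\Phi$ to $\mathbb R$ by the identity. Choose $R'\in(0,R)$ and $\xi>0$ so that $\omega=\frac\nu4(R^2-R'^2)$ satisfies $3\omega+A\xi<\nu\sigma R^2$.

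Let $v$ be an independent uniform unit vector, and write $z_\perp=z-\langle v,z\rangle v$. Define
$$f_1(z)=\tfrac\nu2(\|z\|+R)^2,\qquad f_2(z)=\tfrac\nu2\|z-R'v\|^2+A\Big(\sqrt{\|z_\perp\|^2+\xi^2}-\xi\Big),$$
$$\hat f=\min\{f_1,f_2\}-\frac{(\omega-|f_1-f_2|)_+^2}{4\omega},$$
$$f=\hat f\circ\Psi,\qquad\Psi(x)=\big(R\Phi(x^{(1)}/R),x^{(2)},\dots,x^{(d)}\big).$$
Since $f_1(0)-f_2(0)=2\omega$, we have $\hat f=f_2$ near the origin. Elsewhere $\hat f$ is $C^1$, and its gradient is a convex combination of $\nabla f_1$ and $\nabla f_2$. Where $|f_1-f_2|<\omega$, we have $\hat f\ge f_1(0)-2\omega>0$. Thus $\hat f\ge0=\hat f(R'v)$ and $F^*=0$. Also $f(0)\le f_1(\Psi(0))\le\frac94\varepsilon$.

*Condition (2).* Where $f_2\le f_1-\omega$, the value and gradient of $\hat f$ are those of $f_2$, and $\|\nabla f_2\|^2\ge2\nu f_2$ by strong convexity. At any other point, $r=\|z\|>0$, and strong convexity gives
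$$\langle\nabla f_2(z),z\rangle\ge f_2(z)-f_2(0)+\tfrac\nu2r^2\ge f_1(z)-f_1(0)+\tfrac\nu2r^2=\nu r(r+R)=\langle\nabla f_1(z),z\rangle.$$
There we get $\|\nabla\hat f\|^2\ge\nu^2(r+R)^2\ge2\nu\hat f$. Since $\Phi'\ge\frac34$, it follows that $\|\nabla f\|^2\ge\frac9{16}\cdot2\nu f\ge2\mu f$ everywhere.

*Condition (4).* We have $\|\nabla\hat f(z)-\nu z\|\le A+\nu R$. The map $\Psi$ is the identity for $|x^{(1)}|\ge R/2$, so the chain rule gives
$$\|\nabla f(x)-\nu x\|\le\tfrac54(A+\nu R)+\tfrac98\nu R\le4A.$$
Using $\nu\le L/2$ and $64A^2/L=\delta$, we obtain
$$|E_f(x,y)|\le\tfrac\nu2\|y-x\|^2+8A\|y-x\|\le\tfrac L2\|y-x\|^2+\delta.$$

*Failure.* If $\|z\|\ge\sigma R$ and $\|z_\perp\|\ge\alpha\|z\|$, then
$$f_2(z)-f_1(z)\ge-2\omega-2\nu R\|z\|+A\|z_\perp\|-A\xi>\omega.$$
So $\hat f=f_1>\varepsilon$ near such a point.

Run the method on $f^0=f_1\circ\Psi$, returning a zero gradient at its one singular point. By Lemma 2, with probability at least $0.9$ all generated points $x$ have $\|\Psi(x)\|\ge\sigma R$. These points are independent of $v$. For fixed $z\ne0$, the substitution $t\mapsto\alpha t$ shows that
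$$\Pr\big[\|z_\perp\|<\alpha\|z\|\big]=\frac{\int_0^\alpha t^{d-2}(1-t^2)^{-1/2}dt}{\int_0^1t^{d-2}(1-t^2)^{-1/2}dt}\le\alpha^{d-1}=\frac1{10N}.$$
A union bound completes the proof. ∎

For example, consider the two-sided class with $\kappa\ge4$, $V(x_0)\le\kappa\delta$ and $\varepsilon\le\delta/\kappa$. The number of points needed to reach accuracy $\varepsilon$ lies between
$$\tfrac1{10}(K/2304)^{(d-1)/2}\qquad\text{and}\qquad(C\Lambda)^dK^{(d-1)/2}.$$

When the number of calls may not depend on $d$, the floors can be found exactly.

**Theorem 4.** *Fix $0<\mu<L$, $\delta>0$, $\varepsilon>0$ and $N\ge1$. For all sufficiently large $d$, the following hold.*

*(i) Let $\varepsilon<\varepsilon_*$ and $g=0$. Every $N$-point method fails at level $\varepsilon$ on some $f\in C^1(\mathbb R^d)$ that satisfies (2), two-sided (4), and $V(0)\le\varepsilon_*$.*

*(ii) Let $\varepsilon<\kappa\delta$. There is a polyhedron with indicator function $g$ such that every $N$-point method fails at level $\varepsilon$ on some $f\in C^1(\mathbb R^d)$ that satisfies (2), (4), and $V\le\kappa\delta$ on $\operatorname{dom}g$.*

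**Proof.** Choose $\varepsilon_1>\varepsilon$ and $\nu\in(\mu,L)$ so that
$$\varepsilon_1\Big(\frac\nu L+\frac\nu{L-\nu}\Big)<\delta\quad\text{in case (i)},\qquad\qquad\varepsilon_1\frac\nu L<\delta\quad\text{in case (ii)}.\tag{16}$$
In case (i) this is possible because $\delta/\varepsilon_*=\frac1\kappa+\frac1{\kappa-1}$. Note that (16) implies $\varepsilon_1<\varepsilon_*$ and $\varepsilon_1<\kappa\delta$, respectively.

Below, $\eta>0$ is sufficiently small. The constants in $O(\eta)$ depend only on $L,\mu,\nu,\varepsilon_1$. We write $x=(s,w)\in\mathbb R\times\mathbb R^{d-1}$. The true descent direction will be one coordinate of $w$, while the oracle shows a slope in $s$ instead.

*The masking function.* Take $\Phi$ and $\sigma$ from Lemma 2, and extend $\Phi$ by $\Phi(s+1)=\Phi(s)+1$. Choose two periodic $C^1$ functions:

- a rounded triangle wave $h_0$ with $|h_0|\le1$, $|h_0'|\le1$, and $|h_0'|=1$ at distance at least $\sigma/4$ from $\mathbb Z$;
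- a function $\psi_0$ with values in $[0,1]$ that vanishes within $\sigma/4$ of $\mathbb Z$ and equals $1$ at distance at least $\sigma/2$ from $\mathbb Z$.

Put $h(s)=\eta^2h_0(\Phi(s/\eta^2))$ and $\psi(s)=\psi_0(\Phi(s/\eta^2))$.

Next, take a compactly supported $C^1$ function $\zeta_0$ with $\zeta_0(t)=t$ on $[-1,1]$ and $-\eta\le\zeta_0'\le1$. Let $\zeta(t)=\tau\zeta_0(t/\tau)$. Choose $\tau=\tau(\eta,N)>0$ so small that $\zeta$ is supported in $[-\eta/2,\eta/2]$, $|\zeta|\le\eta^2$, and $\sup|\zeta|\cdot\sup|\psi'|\le\eta$ for every realization of $\Phi$. Define
$$T(s,t)=t+\beta(t/\eta)h(s)-\psi(s)\zeta(t).$$
With subscripts denoting partial derivatives, $T$ has the following properties.

- **(a)** $|T-t|\le2\eta^2$ everywhere, and $T=t$ for $|t|\ge\eta$.
- **(b)** $|T_s|\le1+2\eta$ and $0\le T_t\le1+4\eta$.
- **(c)** At each point, $T_t\ge1-4\eta$ or $|T_s|\ge1-2\eta$.
- **(d)** $T=h(s)$ near each point with $|t|<\tau$ and $\operatorname{dist}(\Phi(s/\eta^2),\mathbb Z)\ge\sigma$.

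Properties (a), (d) and the bound on $|T_s|$ are immediate. For $|t|\ge\eta/2$ we have $|T_t-1|\le4\eta$. For $|t|\le\eta/2$ we have $T_t=1-\psi\zeta'$ and $T_s=h'-\psi'\zeta$, and $|h'|\ge1-\eta$ wherever $\psi\ne0$. This gives (b) and (c).

*The hidden coordinate.* Fix a smooth concave function $\phi$ on $[0,\infty)$ with $\phi(r)=r$ on $[0,1]$ and $\phi=2$ on $[3,\infty)$. Let $P(w)=\eta^{-1}\phi(\eta\|w\|)\,w/\|w\|$, with $P(0)=0$. Choose $j$ uniformly from $\{1,\dots,d-1\}$, independently of $\Phi$, and let $t(w)$ be the $j$-th coordinate of $P(w)$.

Then $t(w)=w_j$ for $\|w\|\le1/\eta$, and $|t(w)|\le\|w\|$ everywhere. The Jacobian of $P$ is symmetric with eigenvalues in $[0,1]$, so $\|\nabla t\|\le1$. Writing $\phi_1(r)=\phi(r)/r$, direct differentiation also gives
$$\|\nabla^2t\|\le\eta\sup_r\big(3|\phi_1'(r)|+r|\phi_1''(r)|\big)=O(\eta).$$

*(i)* Let $R=\sqrt{2\varepsilon_1/\nu}$ and
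$$f(s,w)=\tfrac\nu2(\|w\|^2+R^2)-\nu R\,T(s,t(w)).$$
If $|t|\ge\eta$, then $f\ge\frac\nu2(\|w\|-R)^2$. If $|t|<\eta$, then $f\ge\varepsilon_1-O(\eta)$. Since $f(s,Re_j)=0$, we have $F^*=0$. Also $f(0)=\varepsilon_1+O(\eta)\le\varepsilon_*$.

For $\|w\|\le1/\eta$,
$$\|\nabla f\|^2-2\nu f=\nu^2R^2(T_s^2+T_t^2-1)+2\nu^2R\,(T-tT_t).$$
This vanishes for $|t|\ge\eta$. For $|t|<\eta$ it is at least $-O(\eta)$ by (a)–(c), while $f\ge\varepsilon_1-O(\eta)$. For $\|w\|>1/\eta$ we have $\|\nabla f\|\ge\nu(\|w\|-2R)$ and $f\le\frac\nu2(\|w\|+R)^2+O(\eta)$. In all cases $\|\nabla f\|^2\ge2\nu(1-O(\eta))f\ge2\mu f$, which is (2).

Let $\bar f$ be obtained from $f$ by replacing $T(s,t)$ with $t$. It does not depend on $s$, its Hessian has norm at most $\nu+O(\eta)$, and $|f-\bar f|=O(\eta)$. Moreover,
$$\nabla f-\nabla\bar f=\nu R\big(-T_s,\ (1-T_t)\nabla t\big),\qquad|1-T_t|\le1.$$
Therefore, for $x=(s,w)$ and $y=(s',w')$,
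$$|E_f(x,y)|\le\frac{\nu+O(\eta)}2\|w'-w\|^2+\nu R\|w'-w\|+\nu R(1+2\eta)|s'-s|+O(\eta).$$
Subtract $\frac L2\|y-x\|^2$ and maximize separately over $|s'-s|$ and $\|w'-w\|$. The result is at most
$$\frac{\nu^2R^2}2\Big(\frac1L+\frac1{L-\nu}\Big)+O(\eta),$$
which is less than $\delta$ by (16). So two-sided (4) holds.

*(ii)* Define $\lambda>0$ by $2L\lambda^2=(1-\nu/L)\varepsilon_1$, and put $b=\lambda\sqrt{2\nu/\varepsilon_1}$. Let $g$ be the indicator of
$$\mathbb R\times\Big\{w\ge0:\ \sum_iw_i=\lambda\Big\}.$$
Take a convex $C^1$ function $\chi$ that equals $t$ for $t\ge-\eta$ and is constant for $t\le-2\eta$. Set
$$U(s,t)=T(s,t)-t+\chi(t),\qquad f(s,w)=\varepsilon_1\Big(1-\frac{U(bs,t(w))}\lambda\Big).$$
On $\operatorname{dom}g$ we have $t=w_j\in[0,\lambda]$ and $U=T$. By (a), $F=\varepsilon_1(1-t/\lambda)(1+O(\eta))$ there. So $F^*=0$ and $V\le\kappa\delta$ on $\operatorname{dom}g$.

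To check (2), use the two cases of (c). If $|T_s|\ge1-2\eta$, moving only $s$ in (3) gives
$$\frac{\mathcal D_g(x,L)}{2L}\ge\frac{f_s^2}{2L}\ge(1-2\eta)^2\,\frac\nu L\,\varepsilon_1.$$
If $T_t\ge1-4\eta$, take $y=(s,\lambda e_j)$ in (3). Since $\|\lambda e_j-w\|\le2(\lambda-t)$,
$$\frac{\mathcal D_g(x,L)}{2L}\ge\Big(1-\frac t\lambda\Big)\big((1-4\eta)\varepsilon_1-2L\lambda^2\big)=\Big(\frac\nu L-4\eta\Big)\varepsilon_1\Big(1-\frac t\lambda\Big).$$
For small $\eta$, both right sides are at least $\frac\mu LF(x)$. This proves (2).

To check (4), take arbitrary $x=(s,w)$ and $y=(s',w')$. Write $t=t(w)$, $t'=t(w')$ and $a=\min\{U_t(bs,t),1\}\in[0,1]$. Then $|U-t_+|=O(\eta)$ and $|U_t-a|\le4\eta$. Moreover,
$$t'_+-t_+\ge a(t'-t)-O(\eta).$$
Indeed, $a=1$ for $t\ge\eta$ and $a=0$ for $t\le-2\eta$, while in the remaining range $|t|\le2\eta$ and $t'_+\ge at'$. Together with $\|\nabla^2t\|=O(\eta)$, these facts give
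$$U(bs',t')-U(bs,t)-U_t(bs,t)\langle\nabla t(w),w'-w\rangle\ge-O(\eta)\big(1+\|w'-w\|^2\big).$$
Consequently,
$$E_f(x,y)\le O(\eta)\big(1+\|w'-w\|^2\big)+(1+2\eta)\sqrt{2\nu\varepsilon_1}\,|s'-s|\le\tfrac L2\|y-x\|^2+\frac{\nu\varepsilon_1}L+O(\eta).$$
Now (4) follows from (16).

*Failure in both cases.* Let $f^0$ be obtained from $f$ by replacing $T(s,t)$ with $h(s)$ in case (i), and $U(bs,t)$ with $h(bs)$ in case (ii). Then $f^0\ge\varepsilon_1-O(\eta)>\varepsilon$ everywhere, and $f^0$ does not depend on $j$.

Run the method on $f^0$. Each answer requires one query to $(\Phi,\Phi')$. By Lemma 2, with probability at least $0.9$ the distance condition in (d) holds at all $N$ points (with $bs$ in place of $s$ in case (ii)).

Since $\|P(w)\|\le2/\eta$, at most $4/(\eta\tau)^2$ coordinates of $P(w)$ have modulus at least $\tau$. Hence, if $d-1\ge40N/(\eta\tau)^2$, all $N$ points have $|t(w)|<\tau$ with probability at least $0.9$. When both events occur, (d) shows that $f=f^0$ near all generated points. ∎

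## Conclusion

For composite problems with gradient dominance and generalized smoothness, the attainable accuracy depends on whether the number of oracle calls may grow with the dimension. If it may not, the exact floor is $\frac{\kappa(\kappa-1)}{2\kappa-1}\delta$ for $g=0$ and $\kappa\delta$ over all convex $g$. By (9) and (6), the constant-step method attains both.

In each fixed dimension $d\ge2$ there is no floor. Algorithm 1 reaches every accuracy under assumptions (2) and (4) of [4, Theorem 1]. It uses exact function values and has a cost exponential in $d$. For $\kappa\ge4$, Theorem 3 shows that exponential cost is unavoidable below a fixed fraction of $\kappa\delta$, and that the exponent $(d-1)/2$ is optimal.

We have not determined whether the logarithmic factor in Corollary 1 is needed. It also remains open whether the constant in Corollary 1(i) can be made uniform over the class when (4) is only one-sided and $g$ is arbitrary.
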